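\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Sinf}{S_\infty}
\newcommand{\Rmcp}{R_{\mathrm{mcp}}}
\newcommand{\Rpool}{R_{\mathrm{pool}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{The Price of Erasures in Linear and Planar Cellular Uplinks with Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a cellular uplink with joint multicell processing (MCP), $M$ antennas per base-station (BS), independent Rayleigh fading, and erasures known to the receiver. An erasure may silence a user or block a single link. It is first shown that for every finite network, every erasure pattern and every signal-to-noise ratio (SNR), the sum capacity is within $1+\frac12\log M$ nats per BS of the value of an explicit convex program. This result is then applied to Wyner-type lattices with a finite interference span, where adjacent BSs share users, the users draw their path gains independently from a finite set, and the random number of active users per cell has mean $M$. For large $M$, the per-cell capacity at SNR $P$ is compared with a single-cell formula that ignores the fluctuations of the load. On a line, the loss is of order $M^{1/3}(\log P)^{2/3}+\log P$ for all $P\ge M^2$. In the plane, it is only $\kappa\log\log P+O(\log M)$, with an explicit $\kappa$, for $3\le P\le\exp\exp(M^{1/5})$. The per-cell multiplexing gain falls short of $M$ by at least order $\sqrt M$ with single-cell processing, by $\Theta(1)$ with MCP on a line, and by $\exp(-\Theta(M^{2/3}))$ with MCP in the plane. The last exponent is obtained by a reduction to a known theorem on lattice animals.
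\end{abstract}

\section{Introduction}

In a cellular uplink, terminals fall silent and links are shadowed, so the number of signals that reach a base-station (BS) is random. A cell dimensioned for its average load is overloaded about half of the time, and has idle antennas for most of the rest. Joint multicell processing (MCP) \cite{Wyner} lets a crowded cell borrow antennas from its neighbors, which borrow in turn from theirs. Each mobile terminal (MT), however, is heard by only a few BSs. It is therefore not clear how closely a cooperating network approaches a single pool of antennas.

The simplest such network was solved by Somekh, Simeone, Poor and Shamai \cite{SSPS}. It is a line of single-antenna cells with one MT each, where every MT is heard by two BSs and is erased with probability $q$. An erasure cuts this line in two, and the rate becomes a sum over runs of active MTs. The authors point out that the method is confined to two taps, and they name independent shadowing of each link and richer activity models as further problems. Their sequel \cite{SSPS2} allows several MTs per cell, still on a line and without fading. In the model of \cite{SSPS} the MTs never outnumber the antennas, and the multiplexing gain is simply $1-q$.

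With fading, the capacity of Wyner's models is known through bounds and many-user limits \cite{SomekhShamai} and, on a line, through Lyapunov exponents \cite{LZS}. When the numbers of antennas and MTs grow together at a fixed signal-to-noise ratio (SNR), random matrix theory gives a fixed-point formula \cite{TseHanly,ShamaiVerdu,HLN}. On a symmetric network it reduces to a single-cell expression, an effect known as resource pooling \cite{HanlyTse,Aktas}. These limits average out the fluctuations of the load. They are also not uniform in the SNR, and it is at high SNR that an idle antenna is costly.

In this paper we show that, under Rayleigh fading, no limit is needed for the fixed-point formula to be accurate. For arbitrary path gains, the formula is within $1+\frac12\log M$ nats per BS of the sum capacity, where $M$ is the number of antennas of the BS. The bound is the same for all topologies, interference spans, numbers of MTs, erasure patterns and SNRs. It thus covers both of the settings named in \cite{SSPS}.

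The bound is fine enough to resolve the cost of random activity on a lattice, and this cost turns out to depend strongly on the dimension. Suppose that $M$ is large and equals the mean number of active MTs per cell. On a line, at SNR $P\ge M^2$, the per-cell capacity lies below the pooling formula by a term of order $M^{1/3}(\log P)^{2/3}+\log P$. In the plane the difference is $O(\log M+\log\log P)$ up to a doubly exponential SNR, and we find the coefficient of $\log\log P$. The loss in multiplexing gain is of constant order on a line, whereas in the plane it is $\exp(-\Theta(M^{2/3}))$.

Several of the tools are borrowed. That an expected determinant counts matchings is due to Godsil and Gutman \cite{GG}, and the resulting upper bound on capacity appears in \cite{Gao}. Barvinok \cite{Barvinok} showed that exchanging the logarithm and the expectation costs at most a constant per row, which here means order $M$ per BS. Sharper estimates are known under connectivity assumptions on the variances \cite{RZ}. We reduce the cost to order $\log M$ per BS, with no assumption on the gains, by using the exchangeability of the antennas. Our comparison with the convex program follows the stable polynomial method of Gurvits \cite{Gurvits} (see also \cite{AOG}). On a lattice, that program is a load balancing problem in the spirit of \cite{Hajek}. Its planar logarithm is the one familiar from optimal matching \cite{AKT}, and we extract it by the linearization used in \cite{CLPS,AST}. Finally, the exponent $2/3$ comes from the minimax matching estimate of Leighton and Shor \cite{LS}, in the lattice form given by Ding and Wirth \cite{DW}.

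\section{Channel Model}

\subsection{Arbitrary Network}

There are finitely many BSs and single-antenna MTs. BS $i$ has $M_i$ antennas and receives
\begin{equation}
Y_i=\sum_j\sqrt{G_{ij}/M_i}\;h_{ij}X_j+Z_i ,
\end{equation}
where $\E|X_j|^2\le1$, and the fading vectors $h_{ij}$ and noise vectors $Z_i$ are independent $\CN(0,I_{M_i})$. The number $G_{ij}\ge0$ is the mean SNR of MT $j$, summed over the antennas of BS $i$. An input erasure sets a column of $G$ to zero, and a shadowed link sets one entry to zero.

The fading is ergodic in time. A central processor, which knows $G$ and the fading, decodes all the MTs jointly. With $H$ denoting the overall channel matrix, the sum capacity in nats is
\begin{equation}
\cI(G)=\E\log\det(I+H^\dagger H),
\end{equation}
where the expectation is over the fading. As in \cite{SSPS}, a random $G$ has two interpretations. If it varies ergodically in time, then $\E\,\cI(G)$ is the sum capacity with no state information at the MTs. If it is frozen for the whole block, then $\E\,\cI(G)$ is the mean throughput when the rates are matched to it.

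\subsection{Wyner-Type Lattices}\label{sec:lattice}

The cells are the sites of the torus $\Z_N^d$, where $d=1$ (linear) or $d=2$ (planar). Each cell has $K$ MTs and one BS with $M$ antennas. Fix a finite set $V\subset\Z^d$. Every MT independently draws a vector $g=(g_v)_{v\in V}$ of nonnegative gains from a common law. If MT $j$ lies in cell $n$, then $G_{n+v,j}=Pg_v$ for $v\in V$, and its other gains are zero. We assume throughout that
\begin{itemize}
\item the law of $g$ has finite support;
\item adjacent BSs can share an MT: for each coordinate vector $e$ of $\Z^d$ there is a $v$ with $\Pr(g_vg_{v+e}>0)>0$.
\end{itemize}
Write $|g|=\sum_vg_v$ and $q=\Pr(g=0)$. An MT with $g\ne0$ is \emph{active}. The network is \emph{fully loaded} if $0<q<1$ and $K(1-q)=M$.

Random user activity corresponds to a fixed profile multiplied by one Bernoulli variable. The profile $(1,\alpha^2)$ gives the soft-handoff geometry of \cite{SSPS}. Independent shadowing corresponds to a separate Bernoulli factor for each $v$.

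The per-cell capacity and its multiplexing gain are
\begin{equation}\label{eq:Rmcp}
\Rmcp=\lim_{N\to\infty}N^{-d}\,\E\,\cI(G),\qquad
\Sinf=\lim_{P\to\infty}\frac{\Rmcp}{\log P}.
\end{equation}
Both limits exist (Appendix \ref{app:tools}). In all statements about lattices, the law of $g$ and the ratio $K/M$ are fixed, $P\ge3$, and $M\ge M_0$. The threshold $M_0$, the positive constants $c$ and $C$, and the constants implied by $O$ and $\Theta$ depend only on that law and that ratio.

\section{Rate Analysis}

\subsection{Arbitrary Network}

Define
\begin{equation}\label{eq:D}
\cD(G)=\min_{\eta_i>0}\Big\{\sum_j\log\Big(1+\sum_i\eta_iG_{ij}\Big)+\sum_iM_i(\eta_i-1-\log\eta_i)\Big\}.
\end{equation}
There is one variable per BS, and the objective is convex in the variables $\log\eta_i$. The minimizer solves the usual large-system equations
\begin{equation}\label{eq:fixed}
M_i\Big(\frac1{\eta_i}-1\Big)=\sum_j\frac{G_{ij}}{1+\sum_{i'}\eta_{i'}G_{i'j}} .
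\end{equation}

\begin{prop}\label{prop:general}
For every finite network and every nonnegative $G$,
\begin{equation}\label{eq:general}
|\cI(G)-\cD(G)|\le\sum_i\sigma(M_i),\qquad
\sigma(M)\triangleq\log\frac{M!\,e^M}{M^M}\le1+\frac12\log M .
\end{equation}
If all $M_i=1$, the same bound holds when the $h_{ij}$ have unit modulus and independent uniform phases.
\end{prop}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

The proof compares both sides with $\log\E\det(I+H^\dagger H)$. Its main step reveals the rows of $H$ one at a time. While $r$ antennas of the current BS are still hidden, no single direction of the next row can account for more than a fraction $1/r$ of the conditional expectation of the determinant. Revealing that row therefore costs about $1/(2r)$ nats, and these costs add up to about $\frac12\log M$.

Since \eqref{eq:general} holds for each $G$, it can be averaged over any erasure process, with or without memory. For single-antenna BSs it gives the capacity to within one nat per cell, for any span and in any dimension. Random phases do not affect the two-tap rate, so the last part of the proposition includes the cellular model of \cite{SSPS}. The constant $1$ in that part is best possible, as a single link with $G\to\infty$ shows.

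\subsection{The Pooling Formula}

On a lattice, taking all the $\eta_i$ equal and averaging over the gains gives
\begin{equation}\label{eq:pool}
\Rpool=\min_{\eta>0}\big\{K\,\E\log(1+P\eta|g|)+M(\eta-1-\log\eta)\big\}.
\end{equation}
This is the single-cell formula of \cite{ShamaiVerdu}. For example, at full load with $|g|\in\{0,1\}$,
\begin{equation}
\Rpool=M(\eta_0-1-2\log\eta_0),\qquad\eta_0=\frac{2}{1+\sqrt{1+4P}} .
\end{equation}
The same value results if exactly $M$ MTs are scheduled in every cell. We therefore measure the price of the erasures by
\begin{equation}
\Delta\triangleq\Rpool-\Rmcp .
\end{equation}
Proposition \ref{prop:general} gives $\Delta\ge-\sigma(M)$. At full load $\Rpool=M\log P+O(M)$, so the loss in multiplexing gain is
\begin{equation}
\delta\triangleq M-\Sinf=\lim_{P\to\infty}\Delta/\log P .
\end{equation}

\section{Application to Cellular Communications}

\subsection{Single-Cell Processing}

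For reference, let each BS decode only the MTs of its own cell. Even if all interference is removed, its multiplexing gain is at most $\E\min(M,s)$, where $s$ is the number of active MTs in the cell. At full load $s$ is binomial with mean $M$ and variance $qM$. The loss is then at least
\begin{equation}
\E(M-s)^+\sim\sqrt{qM/(2\pi)} .
\end{equation}

\subsection{Multicell Processing on a Line}

\begin{prop}\label{prop:line}
Let $d=1$. At every load,
\begin{equation}\label{eq:lineup}
\Delta\le C\big(M^{1/3}(\log P)^{2/3}+\log P\big).
\end{equation}
At full load and for $P\ge M^2$,
\begin{equation}\label{eq:linelow}
\Delta\ge c\big(M^{1/3}(\log P)^{2/3}+\log P\big).
\end{equation}
In particular, $\delta=\Theta(1)$ at full load.
\end{prop}
\begin{proof}
See Appendix \ref{app:line}.
\end{proof}

The exponents can be understood as follows. A stretch of $\ell$ cells has a surplus or deficit of about $\sqrt{M\ell}$ active MTs. Shifting $f$ units of load between adjacent BSs costs about $f^2/M$ nats, so leveling the stretch costs about $\ell$ per cell. The imbalance that remains costs about $\sqrt{M/\ell}\,\log P$ per cell. The two costs agree at $\ell=M^{1/3}(\log P)^{2/3}$. Since only $O(M)$ units can be shifted, $\ell$ cannot exceed order $M$, and this accounts for the term $\log P$.

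\subsection{Multicell Processing in the Plane}

For $g\neq0$, let $\Sigma_g$ be the covariance matrix of a point $v$ drawn with probabilities $g_v/|g|$. Put
\begin{equation}\label{eq:kappa}
\Sigma=\E[\Sigma_g\mid g\ne0],\qquad\kappa=\frac{q}{4\pi\sqrt{\det\Sigma}} .
\end{equation}
The matrix $\Sigma$ is positive definite because adjacent BSs can share an MT.

\begin{prop}\label{prop:plane}
Let $d=2$ and $3\le P\le\exp\exp(M^{1/5})$. At every load,
\begin{equation}\label{eq:planeup}
|\Delta|\le C(\log M+\log\log P).
\end{equation}
At full load,
\begin{equation}\label{eq:planesharp}
\Rmcp=\Rpool-\kappa\log\log P+O(\log M).
\end{equation}
\end{prop}
\begin{proof}
See Appendix \ref{app:plane}.
\end{proof}

In the plane, leveling a region of side $\ell$ costs only about $\log\ell$ per cell. As an example, take Wyner's hexagonal array with random user activity, unit gain to the local BS and power gain $\alpha^2$ to its six neighbors. In lattice coordinates these are $\pm e_1$, $\pm e_2$ and $\pm(e_1-e_2)$, and \eqref{eq:kappa} gives
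\begin{equation}
\kappa=\frac{q(1+6\alpha^2)}{8\sqrt3\,\pi\alpha^2}.
\end{equation}
The term $\kappa\log\log P$ exceeds the error term only at extremely high SNR. The practical content of the proposition is \eqref{eq:planeup}: when $P$ is polynomial in $M$, the pooling formula is accurate to $O(\log M)$ nats per cell.

No term proportional to $\log P$ appears in this range. Such a term does exist, but its coefficient is very small.

\begin{prop}\label{prop:dof}
Let $d=2$. At full load,
\begin{equation}
\exp(-CM^{2/3})\le M-\Sinf\le\exp(-cM^{2/3}).
\end{equation}
\end{prop}
\begin{proof}
See Appendix \ref{app:dof}.
\end{proof}

The lower bound comes from irregular regions, within squares of side $\exp(CM^{2/3})$, whose deficit of active MTs exceeds what their boundaries can supply. The same mechanism sets the correlation length of the planar random field Ising model \cite{DW}.

\subsection{Discussion}

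When the erasures are frozen, attaining $\Rmcp$ requires rates that depend on the erasure pattern. At high SNR a small common back-off can take the place of this knowledge.

\begin{cor}
Consider a fully loaded lattice with frozen erasures, and let every active MT transmit at rate $(1-\epsilon)\log P$, where $0<\epsilon<1$. As $P\to\infty$ and then $N\to\infty$, the mean number per cell of active MTs that cannot be decoded is at most $\delta/\epsilon$.
\end{cor}
\begin{proof}
For a set $A$ of active MTs, let $r(A)$ be the almost sure rank of the corresponding columns of $H$. Choose a largest minimizer $A$ of $r(A)-(1-\epsilon)|A|$. Then $r(A\cup B)-r(A)>(1-\epsilon)|B|$ for every nonempty set $B$ of other active MTs. With Gaussian codebooks, and with $A$ treated as noise, the left side is the pre-log of the rate constraint on $B$. Hence all active MTs outside $A$ are decodable for large $P$.

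Comparison with the empty set gives $\epsilon|A|\le|A|-r(A)$. This is at most the number of active MTs minus $\rank H$, whose mean per cell tends to $\delta$ by \eqref{eq:rank} below.
\end{proof}

In the plane, the choice $\epsilon=\sqrt\delta$ makes both the back-off and the outage at most $\exp(-cM^{2/3})$.

\section{Concluding Remarks}

We have shown that the large-system formula gives the sum capacity of any finite Rayleigh-fading uplink to within $1+\frac12\log M$ nats per BS, at every SNR and for every erasure pattern. For fully loaded Wyner-type lattices with large $M$, this determines the order of the loss caused by random activity on a line for $P\ge M^2$, and determines the loss in the plane to within $O(\log M)$ for $3\le P\le\exp\exp(M^{1/5})$. A linear model thus greatly overstates the price that a planar network pays for erasures at high SNR.

We do not know whether $\sigma(M)$ in Proposition \ref{prop:general} can be replaced by an absolute constant. The best constants in Propositions \ref{prop:line} and \ref{prop:dof} are also open. Our proofs use the independence of the fading across links, and they do not cover general networks with deterministic phases.

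\appendices

\section{Proof of Proposition \ref{prop:general}}\label{app:general}

Number all the antennas $m=1,\dots,n$, one BS after another. Row $m$ of $H$ is $\omega_m^\dagger R_m^{1/2}$, where the $\omega_m$ are independent $\CN(0,I)$ and $R_m=\diag(G_{ij}/M_i)_j$ for the BS $i$ that owns antenna $m$. Put
\[
\mathcal Z=\E\det(I+H^\dagger H),\qquad \bar\sigma=\sum_i\sigma(M_i).
\]
We shall prove
\begin{equation}\label{eq:two}
\cD\le\log\mathcal Z\le\cD+\bar\sigma,\qquad
\log\mathcal Z-\bar\sigma\le\cI\le\log\mathcal Z .
\end{equation}
These imply \eqref{eq:general}, where the bound on $\sigma$ follows from $M!\le eM^{M+1/2}e^{-M}$. The last inequality in \eqref{eq:two} is Jensen's.

For a positive definite $A$ we have $\det(A+hh^\dagger)=(1+h^\dagger A^{-1}h)\det A$. If $\E hh^\dagger=R$, the mean of this is $(1+\partial_x)\det(A+xR)$ at $x=0$. Applying this to each row gives
\begin{equation}\label{eq:Z}
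\mathcal Z=\prod_m(1+\partial_{x_m})F\,\Big|_{x=0},\qquad
F=\det\Big(I+\sum_mx_mR_m\Big)=\prod_j\Big(1+\sum_i\eta_iG_{ij}\Big),
\end{equation}
where $\eta_i$ is the average of $x_m$ over the antennas of BS $i$.

\emph{Step 1: $\log\mathcal Z\le\cD+\bar\sigma$.} Expand $F=\sum_aF_a\prod_i\eta_i^{a_i}$, where $F_a\ge0$. By \eqref{eq:Z},
\[
\mathcal Z=\sum_{a:\,a_i\le M_i}F_a\prod_i\frac{M_i!}{(M_i-a_i)!\,M_i^{a_i}} .
\]
For any $\eta>0$, the inequality $(M\eta)^{M-a}/(M-a)!\le e^{M\eta}$ can be rewritten as
\[
\frac{M!}{(M-a)!\,M^a}\le\eta^a\exp\big(\sigma(M)+M(\eta-1-\log\eta)\big).
\]
Insert this for each $i$, sum over $a$, and minimize over the $\eta_i$.

\emph{Step 2: $\log\mathcal Z\ge\cD$.} A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. Stability is preserved by $1+\partial_{x_m}$, and by fixing a variable at a real value unless the result vanishes identically \cite{Wagner}. The polynomial $F^{(0)}=F$ is stable. Hence so is each
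\[
F^{(m)}=(1+\partial_{x_m})F^{(m-1)}\big|_{x_m=0},
\]
which has nonnegative coefficients and constant term at least $1$.

Fix positive $x_{m+1},\dots,x_n$. As a polynomial in $x_m$, $F^{(m-1)}$ has only negative roots, so it equals $b\prod_k(1+\mu_kx_m)$ with $b,\mu_k>0$. With $\mu=\sum_k\mu_k$, we have $F^{(m)}=b(1+\mu)$ and $F^{(m-1)}\le be^{\mu x_m}$. At $x_m=1/(1+\mu)$ it follows that
\[
F^{(m)}\ge F^{(m-1)}\,e^{x_m-1}/x_m .
\]
Choosing $x_n,x_{n-1},\dots,x_1$ in turn in this way gives a positive vector $x$ with
\[
\log\mathcal Z\ge\log F(x)+\sum_m(x_m-1-\log x_m).
\]
By convexity the last sum is at least $\sum_iM_i(\eta_i-1-\log\eta_i)$. The right side is therefore at least $\cD$.

\emph{Step 3: $\cI\ge\log\mathcal Z-\bar\sigma$.} Let $\mathcal Z_m=\E[\det(I+H^\dagger H)\mid\omega_1,\dots,\omega_m]$, so that
\[
\cI-\log\mathcal Z=\sum_m\E\log(\mathcal Z_m/\mathcal Z_{m-1}).
\]
Condition on $\omega_1,\dots,\omega_{m-1}$. The rank-one formula shows that
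\[
\mathcal Z_m=a+\omega_m^\dagger B\omega_m,\qquad\mathcal Z_{m-1}=a+\tr B,
\]
with $a>0$ and $B$ positive semidefinite. Let $m,\dots,m+r-1$ be the remaining antennas of the BS that owns antenna $m$. We claim that
\begin{equation}\label{eq:excl}
\lambda_{\max}(B)\le\mathcal Z_{m-1}/r .
\end{equation}

Let $z$ be a unit eigenvector for $\lambda_{\max}(B)$. For $l=1,\dots,r$, multiply the component of $\omega_{m+l-1}$ along $z$ by $\sqrt{t_l}$. Let $\varphi(t_1,\dots,t_r)$ be the resulting conditional mean of the determinant. This mean is affine in the covariance of each row, so $\varphi$ is affine in each $t_l$. It is symmetric because the $r$ rows are exchangeable. At $(1,\dots,1)$ its value is $\mathcal Z_{m-1}$ and each partial derivative is $\lambda_{\max}(B)$.

Now set all $t_l=t$. The $r$ rows have the same $R_m$, so $H$ changes by $\sqrt t-1$ times a matrix of rank at most one. Every minor of $H$ is then affine in $\sqrt t$. Since $\det(I+H^\dagger H)$ is the sum of the squared moduli of all minors, the polynomial $\varphi(t,\dots,t)$ grows at most linearly. Thus it equals $\beta_0+\beta_1t$, where $\beta_0=\varphi(0,\dots,0)\ge0$. Differentiating at $t=1$ gives $r\lambda_{\max}(B)=\beta_1\le\beta_0+\beta_1=\mathcal Z_{m-1}$, which is \eqref{eq:excl}.

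Diagonalizing $B$, we can write
\[
X\triangleq\mathcal Z_m/\mathcal Z_{m-1}=\lambda_0+\sum_{k\ge1}\lambda_kE_k .
\]
Here the $E_k$ are independent unit exponentials, the $\lambda_k\ge0$ sum to one, and $\lambda_k\le1/r$ for $k\ge1$. For $t>0$, concavity gives $\log(1+t\lambda_k)\ge r\lambda_k\log(1+t/r)$ when $k\ge1$. Also $t\lambda_0\ge r\lambda_0\log(1+t/r)$. Hence
\[
\E e^{-tX}\le(1+t/r)^{-r}.
\]
The right side is the Laplace transform of a Gamma variable with shape $r$ and mean one. From $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$ we obtain $\E\log X\ge\psi(r)-\log r$, where $\psi$ is the digamma function. A BS with $M$ antennas therefore costs at most
\[
\sum_{r=1}^M(\log r-\psi(r))=\log M!-M\big(\psi(M+1)-1\big)\le\sigma(M),
\]
because $\psi(M+1)\ge\log M$. This proves \eqref{eq:two}.

\emph{Uniform phases.} Steps 1 and 2 use only the independence and the covariances of the rows. In Step 3 we now have $X=\lambda_0+\sum_k\lambda_k|z_k^\dagger\omega_m|^2$ with unit vectors $z_k$. For independent uniform phases and any unit vector $z$,
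\[
\E\log|z^\dagger\omega_m|^2\ge-\log2 .
\]
This is the limit $p\to0$ of the sharp Khintchine inequality of K\"onig \cite{Konig}. By concavity, $\E\log X\ge-\log2\ge-\sigma(1)$. \hfill$\square$

\section{Preliminaries for Lattices}\label{app:tools}

\subsection{Existence of the Limits}

Deleting one MT changes $\cI$ by at most $\log(1+P|g|)$. Cut the torus into cubes of side $R$, and delete the MTs of every cell $n$ for which $\{n\}\cup(n+V)$ is not inside one complete cube. The cubes become identically distributed, separate networks. For $N\ge R^2$, the per-cell rate changes by $O(K\log P/R)$. Hence $N^{-d}\E\,\cI/\log P$ converges as $N\to\infty$, uniformly in $P\ge3$. Both limits in \eqref{eq:Rmcp} therefore exist, and
\begin{equation}\label{eq:rank}
\Sinf=\lim_{N\to\infty}N^{-d}\,\E\rank H .
\end{equation}
Below, $N$ is large compared with all other parameters, and is a multiple of any block length that is used.

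\subsection{Reduction to Load Balancing}

Let $\eta_0$ be the minimizer in \eqref{eq:pool}. Let $\Psi(u)$ be the objective in \eqref{eq:D} at $\eta_a=\eta_0e^{u_a}$, where $a$ runs over the BSs. Put $T=\Psi(0)-\min\Psi\ge0$. Since $\E\Psi(0)=N^d\Rpool$, Proposition \ref{prop:general} gives
\begin{equation}\label{eq:reduce}
|\Delta-N^{-d}\,\E T|\le\sigma(M)+o(1)\qquad(N\to\infty).
\end{equation}

For an MT $j$ in cell $n$ with gains $g$, define the weights
\[
\pi_{j,n+v}=\frac{P\eta_0g_v}{1+P\eta_0|g|},\qquad\theta_j=\sum_v\pi_{j,n+v}.
\]
Add a dummy site $\emptyset$ with $\pi_{j\emptyset}=1-\theta_j$ and $u_\emptyset=0$, so that $\pi_j$ is a probability vector. We write $\theta$ for a generic $\theta_j$. The equation for $\eta_0$ reads $K\E\theta=M(1-\eta_0)$. For distinct BSs $a,b$, put
\[
\xi_a=\sum_j\pi_{ja}-K\E\theta,\qquad w_{ab}=\sum_j\pi_{ja}\pi_{jb},\qquad\bar w_{ab}=\E w_{ab}.
\]
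Thus $\xi_a$ is the centered load of BS $a$. With sums that include $\emptyset$, let
\[
B_j(u)=\log\sum_a\pi_{ja}e^{u_a}-\sum_a\pi_{ja}u_a\ge0 .
\]
Substituting in \eqref{eq:D} and using the equation for $\eta_0$, we get
\begin{align}
\Psi(u)-\Psi(0)&=\sum_j\log\sum_a\pi_{ja}e^{u_a}+M\sum_a\big(\eta_0(e^{u_a}-1)-u_a\big)\label{eq:psi1}\\
&=\langle\xi,u\rangle+\sum_jB_j(u)+M\eta_0\sum_a(e^{u_a}-1-u_a).\label{eq:psi2}
\end{align}

By \eqref{eq:fixed}, the optimal $\eta_a$ lie in $[(1+CP)^{-1},1]$, and the same holds for $\eta_0$. So the minimizer of $\Psi$ satisfies
\begin{equation}\label{eq:apriori}
\|u\|_\infty\le C\log P .
\end{equation}
It also follows that $P\eta_0\ge c$, so every nonzero weight on a BS is at least $c$.

At full load the equation for $\eta_0$ becomes $\eta_0=\E[(1+P\eta_0|g|)^{-1}\mid g\ne0]$. Hence
\begin{equation}\label{eq:eta}
\eta_0=\Theta(P^{-1/2}),\qquad\pi_{j\emptyset}=O(P^{-1/2})\quad\text{for active }j .
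\end{equation}
In particular, $\Rpool=M\log P+O(M)$. At full load we also use the \emph{limiting weights}, which are $\pi_{j,n+v}=g_v/|g|$ for an active MT and $\pi_{j\emptyset}=1$ for a silent one. The quantities $\theta$, $\xi$, $w$ and $B_j$ are then defined by the same formulas, and $K\E\theta=M$.

A \emph{flow} is an antisymmetric function $f_{ab}$ on pairs of BSs, with $(\dv f)_a=\sum_bf_{ab}$. An \emph{edge} is a pair of nearest neighbors. The following facts hold for both systems of weights.

\begin{itemize}
\item[(F1)] The mean $\bar w_{ab}$ depends only on $b-a$ and vanishes beyond a bounded range. It is either $0$ or $\Theta(M)$, and it is $\Theta(M)$ on edges. Since $w_{ab}$ is a sum of $O(M)$ independent terms in $[0,1]$, Hoeffding's inequality gives $\Pr(|w_{ab}-\bar w_{ab}|>\epsilon\bar w_{ab})\le2e^{-cM\epsilon^2}$.

\item[(F2)] For a deterministic vector $x$, each MT of cell $n$ contributes to $\langle x,\xi\rangle$ an independent centered term bounded by $2\max_v|x_{n+v}|$. Hence $\Pr(|\langle x,\xi\rangle|>t)\le2\exp(-ct^2/(M\|x\|_2^2))$.

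\item[(F3)] Let $\zeta_n$ be the sum of $\theta_j-\E\theta$ over the MTs of cell $n$. The $\zeta_n$ are independent and identically distributed, with mean zero and variance at most $K$. Fix a lattice path from $0$ to each $v\in V$, and route each centered weight $\pi_{j,n+v}-\E\pi_{j,n+v}$ along its translate. This gives a flow $f^0$ on edges with $\xi=\zeta+\dv f^0$. Each $f^0_e$ is a sum of $O(M)$ independent, bounded, centered terms.
\end{itemize}
Call an edge $e$ \emph{weak} if $w_e<\bar w_e/2$ or $|f^0_e|>\bar w_e/4$. By (F1) and (F3), this has probability at most $Ce^{-cM}$.

\subsection{Two Bounds on $T$}

\begin{lem}\label{lem:flow}
Use the weights at SNR $P$. If $f$ is a flow with $|f_{ab}|\le\tau w_{ab}$ for some $\tau\le1$, then
\[
T\le C\log P\,\|\xi+\dv f\|_1+\frac{1+\tau}2\sum_{\{a,b\}}\frac{f_{ab}^2}{w_{ab}},
\]
with the convention $0/0=0$.
\end{lem}
\begin{proof}
Put $t_{ab}=f_{ab}/w_{ab}$, and let $t$ vanish on pairs that contain $\emptyset$. Fix an MT, drop its index, and set $x_a=\sum_b\pi_bt_{ab}$. Then $|x_a|\le\tau$ and $\sum_a\pi_ax_a=0$, so $\pi_a(1+x_a)$ is a probability vector. The Gibbs variational inequality for this vector gives
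\[
B(u)\ge\sum_a\pi_ax_au_a-\sum_a\pi_a\big((1+x_a)\log(1+x_a)-x_a\big).
\]
The power series shows that $(1+x)\log(1+x)-x\le(1+|x|)x^2/2$ for $|x|\le1$. By antisymmetry,
\[
\sum_a\pi_ax_au_a=\sum_{\{a,b\}}\pi_a\pi_bt_{ab}(u_a-u_b).
\]
Take $u=x$ in this identity, and note that $\sum_{\{a,b\}}\pi_a\pi_b(x_a-x_b)^2=\sum_a\pi_ax_a^2$. The Cauchy--Schwarz inequality then yields $\sum_a\pi_ax_a^2\le\sum_{\{a,b\}}\pi_a\pi_bt_{ab}^2$. Summing over the MTs, we find
\[
\sum_jB_j(u)\ge\langle\dv f,u\rangle-\frac{1+\tau}2\sum_{\{a,b\}}\frac{f_{ab}^2}{w_{ab}} .
\]
Insert this in \eqref{eq:psi2} at the minimizer, drop the last term, which is nonnegative, and use \eqref{eq:apriori}.
\end{proof}

\begin{lem}\label{lem:test}
Assume full load, use the limiting weights, and put $U=\frac18\log P$. Whenever $\|u\|_\infty\le U$,
\[
T\ge-\langle\xi,u\rangle-\sum_jB_j(u)-CMP^{-3/8}N^d .
\]
\end{lem}
\begin{proof}
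For an active MT of cell $n$, let $X=\sum_vg_ve^{u_{n+v}}/|g|\ge e^{-U}$. By \eqref{eq:eta}, its term in \eqref{eq:psi1} is at most
\[
\log(X+CP^{-1/2})\le\log X+CP^{-3/8}.
\]
Likewise $M\eta_0(e^{u_a}-1)\le CMP^{-3/8}$. Finally, the sum of $\log X$ over the active MTs, minus $M\sum_au_a$, equals $\langle\xi,u\rangle+\sum_jB_j(u)$.
\end{proof}

To apply Lemma \ref{lem:test}, let $o_j$ be the oscillation of $u$ on the support of $\pi_j$. Then
\begin{equation}\label{eq:B}
B_j(u)\le\min(o_j,o_j^2),\qquad
B_j(u)\le\frac{e^{o_j}}2\sum_{\{a,b\}}\pi_{ja}\pi_{jb}(u_a-u_b)^2 .
\end{equation}
The bound $o_j$ is immediate, and the bound $o_j^2$ follows from Hoeffding's lemma. The last bound follows from $e^x-1-x\le e^{|x|}x^2/2$, since the sum is the variance of $u$ under $\pi_j$.

\section{Proof of Proposition \ref{prop:line}}\label{app:line}

\emph{Upper bound.} Let $\bar w=\Theta(M)$ be the value of $\bar w_e$ on edges, and put
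\[
b=\min\{\bar w/4,\ (M^2\log P)^{1/3}\}.
\]
Set $Q_0=0$. Let $Q_n$ be the point of $[-b,b]$ nearest to $Q_{n-1}+\zeta_n$, and let $r_n=Q_{n-1}+\zeta_n-Q_n$ be the overflow. Then
\[
(Q_{n-1}+\zeta_n)^2\ge Q_n^2+2b|r_n| .
\]
Since $\zeta_n$ is centered and independent of $Q_{n-1}$, taking expectations and summing gives $\sum_{n=1}^N\E|r_n|\le NK/(2b)$.

Define $f^1_{n+1,n}=Q_n$ for $1\le n<N$, with no flow on the edge that closes the ring. Then $(\zeta+\dv f^1)_n=r_n$, apart from an extra term $Q_N$ at $n=N$. Let $f=0$ on weak edges and $f=f^1-f^0$ on all other edges, so that $|f_e|\le w_e$. Each weak edge adds at most $CM$ to $\|\xi+\dv f\|_1$. Lemma \ref{lem:flow} with $\tau=1$ gives
\[
\frac{\E T}N\le C\log P\Big(\frac Mb+Me^{-cM}\Big)+C\,\frac{b^2+M}M+o(1).
\]
With our choice of $b$, this and \eqref{eq:reduce} prove \eqref{eq:lineup}.

\emph{Lower bound.} Use the limiting weights. Divide the ring into blocks of length
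\[
\ell=\big\lceil C_1\min(M,\ M^{1/3}U^{2/3})\big\rceil,
\]
where the constant $C_1$ is chosen below. On each block, let $\chi$ be the tent function that vanishes at the ends and has height one in the middle, and put $X=\langle\xi,\chi\rangle$.

The variable $X$ is a sum of independent centered terms bounded by one. Before centering, the term of an MT in the middle third of the block is $0$ with probability $q$, and is at least $1/2$ otherwise. Hence $\Var X\ge cM\ell\ge1$ and $\E X^4\le4(\Var X)^2$. H\"older's inequality gives $\E|X|\ge c\sqrt{M\ell}$.

Take $u=-U\sgn(X)\chi$ on each block. Then $o_j\le CU/\ell$ for every MT. By Lemma \ref{lem:test} and \eqref{eq:B},
\[
\frac{\E T}N\ge cU\sqrt{\frac M\ell}-CM\min\Big(\frac U\ell,\frac{U^2}{\ell^2}\Big)-CMP^{-3/8}.
\]
Let $W=\max(U,M^{1/3}U^{2/3})$. The first term is at least $cW/\sqrt{C_1}$ and the second is at most $CW/C_1$, so a large $C_1$ makes their difference at least $cW$. For $P\ge M^2$ the third term is $O(M^{1/4})$. This term and $\sigma(M)$ are negligible compared with $W$ for large $M$, and \eqref{eq:reduce} gives \eqref{eq:linelow}. \hfill$\square$

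\section{Proof of Proposition \ref{prop:plane}}\label{app:plane}

Put $\Lambda=\log(M\log P)$ and $\epsilon=1/\Lambda$. In the stated range, $\log M\le\Lambda\le2M^{1/5}$.

\emph{The linearized problem.} This part applies to either system of weights. Write $\pi_v$ for the weights of an MT in cell $0$, and define
\[
(Lu)_a=\sum_b\bar w_{ab}(u_a-u_b).
\]
For $k\in[-\pi,\pi]^2$, the symbol of $L$ and the spectral density of $\xi$ are
\begin{align*}
L(k)&=K\,\E\sum_{v,v'}\pi_v\pi_{v'}\big(1-\cos k\cdot(v-v')\big)=k^{\mathsf T}\Gamma k+O(M|k|^4),\\
S(k)&=K\Var\Big(\sum_v\pi_ve^{\mathrm ik\cdot v}\Big)=K\Var\theta+O(M|k|),
\end{align*}
where $\Gamma=K\E[\theta^2\Sigma_g]$ and silent MTs contribute zero. By (F1), $L(k)\ge cM|k|^2$ and $\Gamma\succeq cMI$. Define
\[
\kappa'=\frac{K\Var\theta}{4\pi\sqrt{\det\Gamma}}\le C .
\]
For the limiting weights, $K\Var\theta=qM$ and $\Gamma=M\Sigma$, so $\kappa'=\kappa$. For the weights at SNR $P$ and at full load, \eqref{eq:eta} gives $\kappa'=\kappa+O(P^{-1/2})$.

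For $1\le\ell\le M\log P$, put
\[
\mu=M/\ell^2,\qquad y=-(L+\mu)^{-1}\xi .
\]
As $N\to\infty$, the quantities $-\E\xi_0y_0$ and $N^{-2}\E\langle y,Ly\rangle$ tend to the integrals of $S/(L+\mu)$ and $SL/(L+\mu)^2$ against $dk/(2\pi)^2$. The disc $|k|\le1/\ell$ contributes $O(1)$ to each. Outside it, both integrands equal
\[
\frac{K\Var\theta}{k^{\mathsf T}\Gamma k}+O\Big(\frac1{|k|}+\frac1{\ell^2|k|^4}\Big).
\]
Therefore
\begin{equation}\label{eq:green}
-\E\xi_0y_0=2\kappa'\log\ell+O(1),\qquad
N^{-2}\E\langle y,Ly\rangle=2\kappa'\log\ell+O(1).
\end{equation}

By Parseval's identity, $y_0=\langle x,\xi\rangle$ with $\|x\|_2^2\le C\ell^2/M^2$. If $\bar w_{ab}>0$, then $y_a-y_b$ has the same form with $\|x\|_2^2\le C\Lambda/M^2$. So (F2) gives
\begin{equation}\label{eq:tails}
\Pr(|y_0|>t)\le2e^{-cMt^2/\ell^2},\qquad
\Pr(|y_a-y_b|>t)\le2e^{-cMt^2/\Lambda}.
\end{equation}
Call a pair with $\bar w_{ab}>0$ \emph{good} if $|y_a-y_b|\le\epsilon$ and $|w_{ab}-\bar w_{ab}|\le\epsilon\bar w_{ab}$, and \emph{bad} otherwise. Since $M\ge(\Lambda/2)^5$ and $\Lambda$ is large,
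\begin{equation}\label{eq:bad}
\Pr(\{a,b\}\text{ is bad})\le4e^{-cM/\Lambda^3}\le e^{-10\Lambda}=(M\log P)^{-10}.
\end{equation}

\emph{Upper bound.} Use the weights at SNR $P$, and take $\ell=M\log P$. The flow $\tilde f_{ab}=\bar w_{ab}(y_a-y_b)$ satisfies $\xi+\dv\tilde f=-\mu y$. By \eqref{eq:tails},
\[
\E|\mu y_0|\le C\sqrt M/\ell,\qquad\E\tilde f_{ab}^2\le CM\Lambda .
\]
Let $f=\tilde f$ on good pairs and $f=0$ elsewhere. The Cauchy--Schwarz inequality and \eqref{eq:bad} give
\[
N^{-2}\,\E\|\xi+\dv f\|_1\le C\sqrt M/\ell+C\sqrt{M\Lambda}\,(M\log P)^{-5}\le C/\log P .
\]
Moreover, $|f_{ab}|\le2\epsilon w_{ab}$ and $\sum f_{ab}^2/w_{ab}\le\langle y,Ly\rangle/(1-\epsilon)$. Lemma \ref{lem:flow} and \eqref{eq:green} yield
\begin{equation}\label{eq:Tup}
N^{-2}\,\E T\le(1+C\epsilon)(\kappa'\Lambda+C)+C\le\kappa'\Lambda+C .
\end{equation}
Together with \eqref{eq:reduce} and $T\ge0$, this proves \eqref{eq:planeup}. At full load $\kappa'\Lambda=\kappa\log\log P+O(\log M)$, which gives one half of \eqref{eq:planesharp}.

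\emph{Lower bound.} If $P<M^3$, then $\log\log P=O(\log M)$ and $T\ge0$ suffices. Otherwise use the limiting weights, take $\ell=\log P$, and let $u_a$ be the point of $[-U,U]$ nearest to $y_a$.

By \eqref{eq:tails}, $\Pr(u_0\ne y_0)\le2e^{-cM}$. Since $|\xi_0|\le CM$ and $\ell\le\exp(M^{1/5})$, the Cauchy--Schwarz inequality gives
\[
-\E\xi_0u_0\ge-\E\xi_0y_0-C\sqrt M\,\ell\,e^{-cM}\ge2\kappa\log\ell-C .
\]
Truncation does not increase differences. If all pairs in the support of $\pi_j$ are good, then $o_j\le\epsilon$ and we use the second bound in \eqref{eq:B}. Otherwise we use $B_j\le2U$. A bad pair affects at most $CM$ MTs, so
\[
\sum_jB_j(u)\le\frac{e^\epsilon(1+\epsilon)}2\langle y,Ly\rangle+CMU\,\#\{\text{bad pairs}\}.
\]
By \eqref{eq:green} and \eqref{eq:bad}, the mean of the right side is at most $N^2(\kappa\log\ell+C)$. Since $MP^{-3/8}\le1$, Lemma \ref{lem:test} gives
\[
N^{-2}\,\E T\ge\kappa\log\log P-C .
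\]
In view of \eqref{eq:reduce}, this proves the other half of \eqref{eq:planesharp}. \hfill$\square$

\section{Proof of Proposition \ref{prop:dof}}\label{app:dof}

We use the limiting weights, so that $\zeta_n$ is the number of active MTs in cell $n$ minus $M$. For a set $A$ of sites, write $x(A)=\sum_{a\in A}x_a$. Let $\partial A$ be the set of edges with exactly one endpoint in $A$.

\emph{Reduction to a cut problem.} The nonzero entries of $H$ are independent and have densities. Hence $\rank H$ is almost surely the size of a maximum matching between antennas and the MTs they hear. Let $\nu(A)$ be the number of MTs heard by some BS in $A$. Hall's theorem and \eqref{eq:rank} give
\begin{equation}\label{eq:hall}
\delta=\lim_{N\to\infty}N^{-2}\,\E\max_A\big(M|A|-\nu(A)\big).
\end{equation}

At most $C|\partial A|$ cells outside $A$ can contain an MT that is heard in $A$. Thus, for a constant $C_0$,
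\begin{equation}\label{eq:cutlow}
M|A|-\nu(A)\ge-\zeta(A)-C_0M|\partial A| .
\end{equation}
In the other direction, $x+x(1-x)\le\mathbf 1_{\{x>0\}}$ on $[0,1]$. Applying this to $x=\pi_j(A)$ and summing over $j$ gives
\[
\nu(A)\ge M|A|+\xi(A)+\sum_{e\in\partial A}w_e\ge M|A|+\zeta(A)+\sum_{e\in\partial A}(w_e-|f^0_e|).
\]
If $e$ is not weak, then $w_e-|f_e^0|\ge\bar w_e/4\ge c_0M$ for a constant $c_0>0$. Hence
\begin{equation}\label{eq:cutup}
M|A|-\nu(A)\le-\zeta(A)-c_0M|\partial A|+CM\,\#\{\text{weak edges}\}.
\end{equation}

\emph{The lattice animal estimate.} For a square $Q\subset\Z^2$ of side $R$ and $x\in\mathbb R^Q$, put
\[
\rho(x)=\max_{\emptyset\ne A\subset Q}\frac{x(A)}{|\partial A|} .
\]
This function is convex and positively homogeneous. It is $\frac14$-Lipschitz in the Euclidean norm, because $|\partial A|\ge4\sqrt{|A|}$. We use the following theorem \cite{DW}, which goes back to \cite{LS}: if $\gamma$ has independent standard Gaussian coordinates, then
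\begin{equation}\label{eq:DW}
\E\rho(\gamma)=\Theta\big((\log R)^{3/4}\big)\qquad(R\to\infty).
\end{equation}
The result is usually stated for connected sets, possibly containing a prescribed site. These forms are equivalent to \eqref{eq:DW}. The ratio of a set is at most that of one of its components, and by Gaussian concentration a maximum over $R^2$ prescribed sites adds only $O(\sqrt{\log R})$.

We also use three elementary comparisons. Write $X\preceq X'$ if $\E\phi(X)\le\E\phi(X')$ for all convex $\phi$. If $\varepsilon$ is a uniform sign and $X$ is a centered activity indicator, then
\begin{equation}\label{eq:cx}
\min(q,1-q)\,\varepsilon\preceq\pm X\preceq\varepsilon\preceq\sqrt{\pi/2}\,\gamma_0 ,
\end{equation}
where $\gamma_0$ is standard Gaussian. The first two hold because a centered two-point law dominates every centered law supported between its two points. The third follows by conditioning $\gamma_0$ on its sign. These comparisons can be applied to independent variables one at a time.

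\emph{Upper bound on $\delta$.} Take $R=\lfloor\exp(c_1M^{2/3})\rfloor$. For $s>0$, \eqref{eq:cx} and Gaussian concentration give
\[
\E e^{s\rho(\pm\zeta)}\le\exp\big(s\sqrt{\pi K/2}\,\E\rho(\gamma)+Cs^2M\big).
\]
By \eqref{eq:DW}, a small $c_1$ ensures that $\sqrt{\pi K/2}\,\E\rho(\gamma)\le c_0M/10$. Chernoff's bound then shows that
\begin{equation}\label{eq:flat}
\max\big(\rho(\zeta),\rho(-\zeta)\big)\le c_0M/5
\end{equation}
except with probability $2e^{-cM}$.

Tile the torus by squares $Q$ of side $R$. Given $A$, let $m_Q$ be the number of edges of $\partial A$ with both endpoints in $Q$. We claim that one of the sets $Q\cap A$ and $Q\setminus A$ has at most $5m_Q$ boundary edges. Call a row or column of $Q$ \emph{mixed} if it meets both sets; at most $m_Q$ lines are mixed. If each set contains a full line, these two lines are parallel, and all $R$ perpendicular lines are mixed. Then only $4R\le4m_Q$ edges leave $Q$, and the claim holds. Otherwise one of the sets meets only mixed lines, and at most $2m_Q$ of its boundary edges leave $Q$. This proves the claim.

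Since $-\zeta(Q\cap A)=-\zeta(Q)+\zeta(Q\setminus A)$, every square that satisfies \eqref{eq:flat} has
\[
-\zeta(Q\cap A)-c_0Mm_Q\le|\zeta(Q)| .
\]
On any other square the left side is at most $MR^2$. Now $\sum_Qm_Q\le|\partial A|$ and $\E|\zeta(Q)|\le R\sqrt M$. So \eqref{eq:hall} and \eqref{eq:cutup} give
\[
\delta\le\sqrt M/R+CMe^{-cM}\le\exp(-cM^{2/3}).
\]

\emph{Lower bound on $\delta$.} Take $R=\lceil\exp(C_1M^{2/3})\rceil$, with a new constant $C_1$. Let $(Y_n)_{n\in Q}$ be independent sums of $K$ uniform signs. By \eqref{eq:cx},
\[
\E\rho(-\zeta)\ge\min(q,1-q)\,\E\rho(Y).
\]
Tusn\'ady's lemma \cite{BM} couples $Y_n$ with a standard Gaussian $\gamma_n$ so that
\[
|Y_n-\sqrt K\gamma_n|\le2+\gamma_n^2/4 .
\]
Put $\gamma_n'=\gamma_n\mathbf 1_{\{|\gamma_n|\le\sqrt K\}}$. Then $\sqrt K|\gamma'_n|\le\frac43(|Y_n|+2)$.

Let $(\varepsilon_n)$ be independent uniform signs. The function $x\mapsto\E\rho((\varepsilon_nx_n)_n)$ is convex and even in each coordinate, so it is nondecreasing in each $|x_n|$. Using the symmetry of $\gamma'_n$ and $Y_n$, the subadditivity of $\rho$, and \eqref{eq:cx}, we obtain
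\[
\sqrt K\,\E\rho(\gamma')\le\tfrac43\,\E\rho(Y)+\tfrac83\sqrt{\pi/2}\;\E\rho(\gamma).
\]
Also $\E\rho(\gamma')\ge\E\rho(\gamma)-R^2e^{-K/2}$, and the last term tends to zero as $M\to\infty$. For large $M$, \eqref{eq:DW} therefore gives
\[
\E\rho(-\zeta)\ge c\sqrt M(\log R)^{3/4}\ge c\,C_1^{3/4}M,
\]
with $c$ independent of $C_1$. Fix $C_1$ so that this is at least $C_0M+1$.

Tile the torus by squares of side $R$. In each square where $\rho(-\zeta)>C_0M$, choose a set that attains $\rho(-\zeta)$, and let $A$ be the union of these sets. Boundary size is subadditive. Hence the right side of \eqref{eq:cutlow} is at least the sum over the squares of $(\rho(-\zeta)-C_0M)^+$, and each of these terms has mean at least one. By \eqref{eq:hall},
\[
\delta\ge R^{-2}\ge\exp(-CM^{2/3}).
\]
This completes the proof. \hfill$\square$

\end{document}
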